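\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\allowdisplaybreaks
\begin{document}

\title{Quantum Channel Discrimination\\with Limited Uncomputation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much uncomputation helps in distinguishing two known
finite-dimensional quantum channels. A tester makes controlled calls to an
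unknown unitary extension of one of the channels, and at most $m$ controlled
calls to its inverse. It must be correct with probability $2/3$ for every
extension, however large the environment. I prove that the least number of
forward calls is $1/\beta+1/\mu_{m+1}$, up to universal constant factors, where
$\beta$ is the Bures distance of the channels and $\mu_{m+1}$ is the value of a
semi-definite program whose size does not depend on $m$. The upper bound rests
on a general exchange theorem: any circuit with $T$ reflections about a prepared
state can be simulated, to constant error, with $m$ inverse and $O(T+T^2/(m+1))$
forward calls to the preparation. For channels with trivial input, I prove a
converse that covers every task with a classical answer. If $m<n$, then $n$
forward and $m$ inverse calls are equivalent to $n$ copies of a purification and
$\sqrt{n(m+1)}$ reflections about it, up to constant factors and a small
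constant loss in success probability. Finally, I show that forward calls cannot
replace inverse calls in a many-call version of coherent channel discrimination,
where distilling a Bell state for every pair of extensions takes
$\Theta(1/\beta)$ calls of each kind.
\end{abstract}

\section{Introduction}

Deciding which of two known processes is taking place is one of the basic
problems of quantum information \cite{Kit97,Aci01}. Its difficulty depends on
what one may do with the process. Two forms of access are well studied: in the
first the process only runs forward, and in the second it can be reversed at
will.

To describe the first, let $\cN^0_{A\to B}$ and $\cN^1_{A\to B}$ be channels
between finite-dimensional systems. Let $U^0_{A\to BE}$ and $U^1_{A\to BE}$ be
isometric extensions of them with a common environment $E$, and set
\begin{equation}
a:=\|U^0-U^1\|,\qquad b:=\|I_A-U^{0\dag}U^1\|. \label{eq:ab}
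\end{equation}
Here $\|\cdot\|$ is the operator norm, or the Euclidean norm for vectors. We
always have $a^2/2\le b\le a$. One use of the unknown channel changes the
overlap of the two purified states of a protocol by at most $b$, so that
$\Omega(1/b)$ uses are needed. The norms in \eqref{eq:ab} and their
infinitesimal versions underlie the known limits on channel discrimination and
noisy metrology \cite{FI08,YF17,ZJ21,SD25,HMNW25}.

The second form of access appears in Wilde's coherent channel discrimination
\cite{Wil20}. There a verifier runs a unitary extension of the channel, lets a
prover act on the output, and then uncomputes by running the extension backward.
With a single round, uncomputing does not raise the probability of identifying
the channel \cite{Wil20}. With many rounds it can, and the relevant quantity is
the Bures distance
\begin{align}
\beta&:=\min_{U^0,U^1}\|U^0-U^1\|\notag\\
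&=\max_{\phi_{RA}}\sqrt{2-2f(\cN^0(\phi_{RA}),\cN^1(\phi_{RA}))}.
\label{eq:bures}
\end{align}
In the second line, which is a theorem of \cite{KSW08}, the state $\phi_{RA}$ is
pure and $f(\rho,\sigma):=\|\sqrt{\rho}\sqrt{\sigma}\|_1$. Belovs showed that
reversible access distinguishes two probability distributions at a cost
inversely proportional to their Hellinger distance \cite{Bel19}. Together with
\eqref{eq:bures} and a measurement that attains the fidelity \cite{FC95}, his
result distinguishes any two channels with $O(1/\beta)$ calls.

Recent work has established that the inverse matters. Without it, and in large
dimension, the quadratic speedup is lost for amplitude amplification and
estimation \cite{TW25,ACC26} and for distinguishing two known pure states
\cite{WCC26}. Reversible access also helps to certify channels \cite{CWZ26}, and
it gives an exponential advantage for estimating one channel property
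\cite{AYI26}. In the other direction, for decision problems about states, all
calls can be replaced by quadratically many copies \cite{WZ25,TWZ25}.

These results compare no reversal with unlimited reversal. Reversing a process
together with its environment is typically possible at a high cost, if at all.
It is therefore natural to ask what a given number of reversals is worth, for an
arbitrary pair of noisy channels.

\section{Channel Discrimination with Limited Uncomputation}

The purpose of this paper is to answer that question up to universal constant
factors. Let us fix the model.

A \emph{unitary extension} of $\cN_{A\to B}$ is a unitary $W_{AG\to BE}$, with
$G$ and $E$ finite-dimensional, such that
\begin{equation}
\cN(\rho)=\Tr_E[W(\rho\otimes\proj{0}_G)W^\dag].
\end{equation}
We identify $AG$ with $BE$ in a fixed way, so that $W$ acts on one register. A
\emph{forward call} is a controlled-$W$ gate, and an \emph{inverse call} is a
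controlled-$W^\dag$ gate. An \emph{$(n,m)$ tester} is a quantum circuit with at
most $n$ forward calls and at most $m$ inverse calls, in a fixed order. The
circuit may depend on the two channels and on the dimensions of $G$ and $E$, but
not on $W$. Other gates and memory are free.

The tester \emph{distinguishes} $\cN^0$ from $\cN^1$ if it outputs $i$ with
probability at least $2/3$ whenever $W$ extends $\cN^i$. Let $n^\star(m)$ be the
least $n$ such that, for all dimensions of $G$ and $E$, some $(n,m)$ tester does
so.

Unlike the prover in \cite{Wil20}, the tester holds $G$ and $E$. It must succeed
for every extension, however, and so $n^\star(m)$ depends only on the channels
and on $m$. The lower bound below uses environments whose dimension grows with
$n$ and $m$. Some growth is unavoidable, because in a fixed dimension an inverse
can be synthesized from forward calls \cite{CML24}.

\section{Example}

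An informal calculation shows why a few inverse calls can be valuable. It keeps
only first-order terms and is not used in any proof. Suppose that $A$ is trivial
and
$W\ket{0}=\cos\theta\ket{\mathrm{bad}}+\sin\theta\ket{\mathrm{good}}$, where the
two vectors are unknown but a flag qubit tells them apart. Suppose also that the
tester holds $\ket{\mathrm{bad}}+x\ket{\mathrm{good}}$.

One inverse call gives $\ket{0}+(x-\theta)\ket{\tau}$, where $\ket{\tau}$ is an
unknown vector orthogonal to $\ket{0}$. The tester can tell $\ket{\tau}$ from
$\ket{0}$, and so it can add $r-1$ fresh registers and spread $\ket{\tau}$
uniformly over the $r$ positions. After $r$ forward calls, each position is good
with amplitude $\theta+(x-\theta)/\sqrt r$. Using the flags, the tester gathers
these amplitudes into one register and discards the rest. The net effect is
\[
x\ \mapsto\ x+(\sqrt r-1)\theta .
\]
Thus one inverse call lets a whole batch of forward calls add coherently to all
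earlier batches. With $m+1$ batches and $n=(m+1)r$, the amplitude reaches about
$\theta\sqrt{n(m+1)}$.

This argument relies on the flag, which a general circuit does not have. It also
says nothing about channels with an input, where a phase signal competes with
noise. The results below remove both limitations.

\section{Results}

The proofs are given in the appendices. The notation $x\asymp y$ means that
$x/y$ lies between two positive universal constants.

\subsection{Optimal number of forward calls}

For $k\ge1$, define
\begin{equation}
\mu_k:=\min_{U^0,U^1}\left\{\|I_A-U^{0\dag}U^1\|+k\|U^0-U^1\|^2\right\},
\label{eq:mu}
\end{equation}
where the minimum is over isometric extensions with a common environment.

\begin{theorem}\label{thm:main}
For all distinct finite-dimensional channels $\cN^0_{A\to B}$ and
$\cN^1_{A\to B}$ and all integers $m\ge0$,
\begin{equation}
n^\star(m)\asymp\frac1\beta+\frac1{\mu_{m+1}}. \label{eq:main}
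\end{equation}
The constants do not depend on the channels, their dimensions, or $m$.
\end{theorem}

The definition gives $k\beta^2\le\mu_k\le k\mu_1$. Hence $m$ inverse calls save
at most a factor $O(m+1)$, and $m\ge1/\beta$ suffices for
$n^\star(m)\asymp1/\beta$. Between these limits, the behavior depends on the
channels.

For two unitary channels, $n^\star(m)\asymp1/\beta$ for every $m$. For two
states, that is, channels with trivial input,
\begin{equation}
n^\star(m)\asymp\frac1\beta+\frac1{(m+1)\beta^2}. \label{eq:states}
\end{equation}
For a standard example from metrology, let $\cN^0(\rho)=(1-p)\rho+pZ\rho Z$ and
$\cN^1(\rho)=\cN^0(e^{-\ii\theta Z}\rho e^{\ii\theta Z})$, with $0<p\le1/4$ and
$0<\theta\le1$. Then
\begin{equation}
n^\star(m)\asymp\frac1\theta+\frac{p}{(m+1)\theta^2}. \label{eq:deph}
\end{equation}
So the Heisenberg scaling $n\asymp1/\theta$ is restored precisely when $m+1$ is
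at least of order $pn$, the expected number of phase flips. A constant number of
uncomputations per error suffices, although the tester is not told when the
errors occur.

\subsection{Evaluation by a semi-definite program}

Let $\{N^i_j\}_j$ be Kraus operators of $\cN^i$, and set
$M_C:=\sum_{j,\ell}C_{j\ell}N^{0\dag}_jN^1_\ell$ for a matrix $C$. Then
\begin{equation}
\mu_k=\min_{s,t,C}\left\{s+kt:\
\begin{array}{l}
\|C\|\le1,\quad\|I_A-M_C\|\le s,\\
2I_A-M_C-M_C^\dag\le tI_A
\end{array}\right\}. \label{eq:sdp}
\end{equation}
Minimizing $t$ under the same constraints gives $\beta^2$. Both are
semi-definite programs of size polynomial in $|A|$ and $|B|$, independently of
$k$.

\subsection{Exchanging inverse calls for forward calls}

The upper bound in Theorem~\ref{thm:main} uses a simulation that applies to
arbitrary circuits. Let $W$ be a unitary on a register $X$, and let
$\ket\psi=W\ket0$. For $|\omega|=1$, define the \emph{rotation}
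\begin{equation}
S_\psi(\omega):=I_X+(\omega-1)\proj\psi_X .
\end{equation}
The case $\omega=-1$ is the \emph{reflection} about $\psi$. A circuit with $T$
rotations evolves a unit vector $\xi_1$, on $X$ and a workspace, according to
\begin{equation}
\xi_{t+1}=V_tS_\psi(\omega_t)\xi_t,\qquad t=1,\ldots,T, \label{eq:circuit}
\end{equation}
where the unitaries $V_t$ and the phases $\omega_t$ are known. The vector
$\xi_1$ may depend on $W$. Define the \emph{off-weight} of this evolution as
$\sum_{t=1}^T\|(I-\proj\psi_X)\xi_t\|^2$. It is at most $T$.

\begin{theorem}\label{thm:exchange}
Fix a circuit as in \eqref{eq:circuit}, an integer $m\ge0$, and numbers $Q>0$
and $\varepsilon\in(0,1)$. There is a circuit with at most $m$ inverse calls and
\begin{equation}
O\!\left(\varepsilon^{-4}\left(T+\frac{TQ}{m+1}\right)\right)
\label{eq:exchange}
\end{equation}
forward calls that has the following property. For every $W$ and $\xi_1$ with
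off-weight at most $Q$, it maps $\xi_1$ to a state within trace distance
$\varepsilon$ of $\xi_{T+1}$.
\end{theorem}

The choice $Q=T$ is always valid, and it covers every algorithm built from
reflections, such as those of \cite{BHMT02}. The proof uses the catalyst and
buffering method of Belovs, Jeffery, and Yolcu \cite{BY23,BJY24}. The new
ingredient is an exact catalytic implementation of a rotation in which the
inverse call acts on an arbitrarily small amplitude.

\subsection{An equivalence for all tasks on states}

For states, the exchange can also be run in the opposite direction. A
\emph{state task} consists of a set of states $\rho_B$ and a set of acceptable
classical answers for each of them. A tester solves the task with probability
$p$ if it answers acceptably with at least that probability for every such
$\rho_B$ and every unitary $W_{G\to BE}$ that prepares a purification of it. We
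compare testers with circuits that receive copies of an unknown purification
$\psi_{BE}$ and can reflect about it. In both models, a solution must exist for
every dimension of $E$.

\begin{theorem}\label{thm:equiv}
For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that
the following holds for every state task, all integers $0\le m<n$, and
$r:=\lceil\sqrt{n(m+1)}\rceil$.
\begin{enumerate}
\item[(a)] If an $(n,m)$ tester solves the task with probability $p$, then
$C_\varepsilon n$ copies and $C_\varepsilon r$ reflections solve it with
probability $p-\varepsilon$.
\item[(b)] If $n$ copies and $r$ reflections solve it with probability $p$, then
a $(C_\varepsilon n,m)$ tester solves it with probability $p-\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:all}
The following hold for every state task, with any fixed positive loss in success
probability. A $(T,T)$ tester can be replaced, for each $m\ge0$, by an
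$(O(T+T^2/(m+1)),m)$ tester. An $(n,m)$ tester with $m<n$ can be replaced by a
measurement on $O(n(m+1))$ copies of a purification.
\end{corollary}

The second statement refines the quadratic relation between copies and calls
\cite{WZ25,TWZ25}, which would give $O(n^2)$ copies. The restriction to states
matters here. The channel property in \cite{AYI26} takes $O(1)$ calls with
inverses and $\Omega(\sqrt{|A|})$ calls without them.

\section{Coherent Channel Discrimination with Many Calls}

Let us return to the goal of \cite{Wil20}, which is to distill a Bell state, and
now allow many calls. A verifier holds a qubit $R_1$ in the state $\ket+$, and
$W^i$ is a unitary extension of $\cN^i$. The prover runs an $(n,m)$ tester in
which $W$ is replaced by $\sum_i\proj i_{R_1}\otimes W^i$, and then returns a
qubit $F$. The prover wins if $R_1F$ passes the test for
$(\ket{00}+\ket{11})/\sqrt2$.

\begin{proposition}\label{prop:coh}
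Let $\cN^0\ne\cN^1$, and require a winning probability of at least $0.99$ for
every pair of unitary extensions of equal dimensions. Then $n=\Omega(1/\beta)$
and $m=\Omega(1/\beta)$ are both necessary, and $n=m=O(1/\beta)$ is sufficient.
\end{proposition}

For one round, the coherent and incoherent success probabilities bound each
other \cite{Wil20}. With many calls, the two tasks need different resources. A
classical answer can be obtained without any uncomputation, whereas no number of
forward calls reduces the order of the uncomputation needed for a Bell state.

\section{Conclusion}

I have determined, up to universal constants, the tradeoff between forward and
inverse calls for distinguishing any two finite-dimensional channels with
bounded error, when the extension is arbitrary. For states, the same mechanism
reduces the tradeoff for every task with a classical answer to one between
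copies and reflections. The optimal constants remain open, as do the dependence
on a small error probability and the tradeoff for environments of bounded
dimension. It would also be interesting to know which composite hypotheses about
channels admit an exchange of inverse calls for forward calls.

\appendices

\section{Proof of Theorem~\ref{thm:exchange}}\label{app:exchange}

We may assume that $Q\le T$. Write $p_t:=\proj\psi_X\xi_t$ and $q_t:=\xi_t-p_t$,
so that $\sum_t\|q_t\|^2\le Q$. Set
\begin{gather*}
k:=\min\{m+1,T\},\quad \eta:=\varepsilon^2/8,\quad \alpha:=\sqrt{\eta k/Q},\\
D:=\left\lceil\frac{T(1+4/\alpha^2)}{\eta k}\right\rceil,\quad K:=kD,\quad
\gamma_t:=\frac{\omega_t-1}{\alpha}.
\end{gather*}
There is a $3\times3$ unitary $J_t$ such that
\begin{equation}
J_t(1,\gamma_t,0)=(\omega_t,\gamma_t,0),\quad J_t(1,\alpha,0)=(1,0,\alpha).
\label{eq:J}
\end{equation}
Indeed, the norms agree, and the inner products agree because
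$1+\alpha\gamma_t=\omega_t$.

Adjoin a label register. For a vector $\sum_\lambda\ket\lambda\otimes
x_\lambda$, we say that \emph{slot} $\lambda$ holds $x_\lambda$. A unitary on
the label mixes slots at no cost, and one controlled call applies $W$ or
$W^\dag$ to any chosen set of slots. We first follow the simulation on an
unnormalized vector whose slots hold $K^{-1/2}$ times the following:
\begin{itemize}
\item each of $K$ \emph{input slots} holds $\xi_1$;
\item \emph{history slot} $t$ holds $\xi_t$, for $2\le t\le T$;
\item \emph{forward slot} $t$ holds $\gamma_tW^\dag p_t$, for $1\le t\le T$;
\item \emph{buffer slot} $(j,t)$ holds $\alpha W^\dag q_t$, for $1\le j\le D$
and $1\le t\le T$.
\end{itemize}
We omit the factor $K^{-1/2}$ when describing the contents of slots.

The simulation has $k$ blocks of $D$ rounds. Round $j$ of a block takes an
unused input slot as history slot $1$ and performs these steps, for all $t$ at
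once.
\begin{enumerate}
\item Exchange forward slot $t$ and buffer slot $(j,t)$, controlled on $X$ being
orthogonal to $\ket0$. The vector $W^\dag p_t$ lies in the range of $\proj0_X$,
and $W^\dag q_t$ lies in its kernel. So the forward slot now holds
$W^\dag(\gamma_tp_t+\alpha q_t)$, and the buffer slot holds zero.
\item Call $W$ on the forward slots.
\item Apply $J_t$ to history slot $t$, forward slot $t$, and buffer slot
$(j,t)$. By \eqref{eq:J}, this has the effect
\begin{multline*}
(p_t+q_t,\ \gamma_tp_t+\alpha q_t,\ 0)\\
\mapsto(\omega_tp_t+q_t,\ \gamma_tp_t,\ \alpha q_t).
\end{multline*}
\item Apply $V_t$ to history slot $t$, which then holds $\xi_{t+1}$. Shift the
history slots cyclically. Slots $2,\ldots,T$ recover their contents, and the
input slot holds $\xi_{T+1}$.
\item Adjoin a new register $X'$ in the state $\ket0$. In the forward slots,
swap $X$ and $X'$. In all other slots, call $W$ on $X'$.
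\end{enumerate}
Before step 5, the register $X$ is exactly in the state $\psi$ in every forward
slot. After it, $X'$ is therefore in the state $\psi$ in every slot and factors
out, while forward slot $t$ again holds $\gamma_tW^\dag p_t$. The forward slots
have thus been reset without an inverse call.

At the end of a block, each buffer slot $(j,t)$ holds $\alpha q_t$. One inverse
call on all buffer slots resets them for the next block. In total we make
$k-1\le m$ inverse calls and $2K$ forward calls. Since
$K\le k+T/\eta+4TQ/(\eta^2k)$, the latter number obeys \eqref{eq:exchange}.

Let $\ket{\mathrm{in}}$ be the uniform superposition of the input labels. We
have shown that the simulation, which is an isometry, acts as
\[
\ket{\mathrm{in}}\xi_1+c\ \mapsto\
(\ket{\mathrm{in}}\xi_{T+1}+c')\otimes\psi^{\otimes K},
\]
where $c$ and $c'$ collect the other slots. Since $|\gamma_t|\le2/\alpha$,
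\begin{equation}
\|c'\|^2=\|c\|^2\le\frac{T+4T/\alpha^2+D\alpha^2Q}{K}\le2\eta .
\label{eq:catalyst}
\end{equation}
The actual simulation starts from $\ket{\mathrm{in}}\xi_1$ alone. By linearity,
its output is within Euclidean distance $2\|c\|\le\varepsilon$ of
$\ket{\mathrm{in}}\xi_{T+1}\otimes\psi^{\otimes K}$. Discarding the extra
registers proves the theorem.

We will also use controlled rotations, which reduce to \eqref{eq:circuit} given
one spare copy of $\psi$. When the control is off, swap the spare copy into $X$,
rotate, swap back, and cancel the known phase $\omega$. That branch contributes
nothing to the off-weight.

\section{Proof of the Upper Bound in Theorem~\ref{thm:main}}\label{app:upper}

Set $k:=m+1$. We construct a test that prepares a state with $O(T)$ forward
calls and then applies at most $T$ rotations about a state that takes at most
two calls to prepare. Its acceptance probabilities under the two hypotheses are
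separated by a known interval of length $1/4$. Its off-weight is at most $Q$,
where
\begin{equation}
T+TQ/k=O(1/\beta+1/\mu_k). \label{eq:goal}
\end{equation}

Such a test suffices. Theorem~\ref{thm:exchange} with $\varepsilon=1/16$ leaves
a gap of $1/8$, so that a constant number $c_0$ of repetitions gives error at
most $1/3$. Each repetition can invert the preparation
$m':=\lfloor m/(2c_0)\rfloor$ times, and $m'+1\ge k/(2c_0)$.

We use the following fact twice. Any two states $\rho_0$ and $\rho_1$ can be
measured in an orthonormal basis so that the outcome distributions satisfy
$\sum_x\sqrt{p_0(x)p_1(x)}=f(\rho_0,\rho_1)$ \cite{FC95}. For that basis,
\begin{align}
\chi:=\sum_x\frac{(p_0(x)-p_1(x))^2}{p_0(x)+p_1(x)}
&\ge\sum_x\big(\sqrt{p_0(x)}-\sqrt{p_1(x)}\big)^2\notag\\
&=2-2f(\rho_0,\rho_1). \label{eq:chi}
\end{align}
Here and below, $0/0:=0$.

\subsection{Division into two cases}

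Choose extensions with $\|U^0-U^1\|=\beta$. Let $M:=U^{0\dag}U^1$ and
$H:=(M-M^\dag)/(2\ii)$. Then $\|H\|\le\beta$ and
$\|I-\operatorname{Re}M\|=\beta^2/2$, where $\operatorname{Re}M:=(M+M^\dag)/2$.
For Hermitian $Y$, let $\osc Y$ be the difference between its largest and
smallest eigenvalues. Define
\begin{equation}
\Gamma:=\inf_L\left\{k\|LU^0\|^2+\osc(H+U^{0\dag}LU^0)\right\},
\label{eq:Gamma}
\end{equation}
where $L$ ranges over Hermitian operators on $E$.

\begin{lemma}\label{lem:Gamma}
$\mu_k\le12(k\beta^2+\Gamma)$.
\end{lemma}

\begin{pf}
Fix $L$, and put $\ell:=\|LU^0\|$ and $Y:=H+U^{0\dag}LU^0$. Let $y$ be the
midpoint of the extreme eigenvalues of $Y$, so that $|y|\le\beta+\ell$. For
$L':=L-yI$ we have
\[
\ell':=\|L'U^0\|\le\beta+2\ell,\qquad\|H+U^{0\dag}L'U^0\|=\tfrac12\osc Y .
\]
The isometry $\widetilde U:=e^{-\ii L'}U^0$ extends $\cN^0$. Since
$|e^{\ii x}-1|\le|x|$, we have $\|\widetilde U-U^1\|\le\beta+\ell'$. Moreover,
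\begin{align*}
I-\widetilde U^\dag U^1={}&(I-\operatorname{Re}M)-\ii(H+U^{0\dag}L'U^0)\\
&-U^{0\dag}(e^{\ii L'}-I-\ii L')U^0\\
&-U^{0\dag}(e^{\ii L'}-I)(U^1-U^0).
\end{align*}
Since $|e^{\ii x}-1-\ii x|\le x^2/2$, the four terms have norms at most
$\beta^2/2$, $\frac12\osc Y$, $\ell'^2/2$, and $\ell'\beta$. Hence
\[
\mu_k\le(k+\tfrac12)(\beta+\ell')^2+\tfrac12\osc Y
\le12k(\beta^2+\ell^2)+\osc Y .
\]
Take the infimum over $L$.
\end{pf}

\subsection{The case $\Gamma<10^4k\beta^2$}

In this case $\mu_k=O(k\beta^2)$, and so $Q=T=O(1/\beta)$ gives
\eqref{eq:goal}. We use the iteration of Kothari and O'Donnell \cite{KO23} to
obtain a test with the cost found in \cite{Bel19}.

Let $\phi_{RA}$ attain the maximum in \eqref{eq:bures}, and let
$\psi:=W\ket\phi\ket0$. Apply \eqref{eq:chi} to the states $\cN^i(\phi)$, so
that $\chi\ge\beta^2$. The function $z:=(p_1-p_0)/((p_0+p_1)\sqrt\chi)$
satisfies
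\[
\mathbb E_1z-\mathbb E_0z=\sqrt\chi,\qquad\mathbb E_0z^2+\mathbb E_1z^2=1,
\]
where $\mathbb E_i$ is the expectation under $p_i$. Define the observable
$Y:=\sum_x(z(x)-\mathbb E_0z)\proj x$ on $RB$. In the state $\psi$, hypothesis
$0$ gives $\langle Y\rangle=0$ and $\langle Y^2\rangle\le1$. Hypothesis $1$
gives $\langle Y\rangle\ge\beta$ and $\langle Y^2\rangle\le2$. Set
\[
P:=(2\proj\psi-I)(I-\ii Y)(I+\ii Y)^{-1},\quad\zeta:=(I+\ii Y)\psi .
\]
The operator $P$ is unitary, $\|\zeta\|^2=1+\langle Y^2\rangle$, and direct
substitution gives
\begin{equation}
(I-P)\zeta=2\ii\langle Y\rangle\psi . \label{eq:KO}
\end{equation}

Let $T:=\lceil6/\beta\rceil$ and $\overline P:=T^{-1}\sum_{t=0}^{T-1}P^t$. The
test prepares a uniform superposition over $t$, applies $P^t$ to $\psi$, and
accepts if the counter passes the projection onto that superposition. It uses
fewer than $T$ controlled reflections and accepts with probability
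$\|\overline P\psi\|^2$.

Under hypothesis $0$, the vector $\zeta$ is fixed by $P$. Thus
$\langle\zeta|\overline P\psi\rangle=\langle\zeta|\psi\rangle=1$, and the
acceptance probability is at least $1/2$. Under hypothesis $1$, \eqref{eq:KO}
gives $\overline P\psi=(I-P^T)\zeta/(2\ii T\langle Y\rangle)$. The acceptance
probability is then at most $3/(T\beta)^2\le1/12$.

\subsection{The case $\Gamma\ge10^4k\beta^2$}

In this case $\mu_k=O(\Gamma)$, and so it suffices to obtain $T=O(1/\Gamma)$ and
$Q=O(k)$. We first extract two inputs that acquire a large relative phase but
are hard for the environment to tell apart. This is a finite-difference analogue
of the reduction to a dephased qubit in \cite{ZJ21}.

\emph{Choice of inputs.} Let $\widehat\cN(\cdot):=\Tr_B[U^0(\cdot)U^{0\dag}]$.
The expression in braces in \eqref{eq:Gamma} is the maximum, over states
$\sigma,\rho_+,\rho_-$ on $A$, of
\begin{equation}
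k\Tr[L^2\widehat\cN(\sigma)]+\Tr[(\rho_+-\rho_-)(H+U^{0\dag}LU^0)].
\label{eq:minimax}
\end{equation}
This function is continuous, convex in $L$, and affine in the states, which
range over a compact convex set. By Sion's minimax theorem, there are states for
which \eqref{eq:minimax} is at least $\Gamma$ for every $L$. Put
\[
\tau_\pm:=\tfrac12(\rho_\pm+\sigma),\quad\kappa_\pm:=\widehat\cN(\tau_\pm),\quad
h:=\Tr[(\tau_+-\tau_-)H].
\]
Since $\widehat\cN(\sigma)\le\kappa_++\kappa_-$, every $L$ satisfies
\[
\Gamma\le2h+2\Tr[L(\kappa_+-\kappa_-)]+k\Tr[L^2(\kappa_++\kappa_-)].
\]
Apply \eqref{eq:chi} to $\kappa_\pm$, with outcome distributions $p_\pm$. Take
$L$ diagonal in that basis, with entries $-(p_+-p_-)/(k(p_++p_-))$. The
right-hand side becomes $2h-\chi/k$. With
$g:=\sqrt{2-2f(\kappa_+,\kappa_-)}$, we conclude that
\begin{equation}
2h\ge\Gamma+g^2/k . \label{eq:key}
\end{equation}
In particular,
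\begin{equation}
h\ge\Gamma/2\ge5000\beta^2,\qquad h\ge g\sqrt{\Gamma/k}\ge100g\beta .
\label{eq:h}
\end{equation}
Since $h\le2\|H\|\le2\beta$, these bounds imply $g\le0.02$ and
$h\le8\cdot10^{-4}$.

Let $\phi_\pm$ be purifications of $\tau_\pm$ on $RA$. For a unitary $V$ on
$RB$, define
\begin{equation}
\begin{gathered}
u_i:=VU^i\phi_+,\qquad v_i:=U^i\phi_-,\\
\lambda_i:=\langle v_i|u_i\rangle=\Tr[V\cN^i(\ket{\phi_+}\bra{\phi_-})].
\end{gathered}\label{eq:uv}
\end{equation}
The numbers $\lambda_i$ do not depend on the extensions. By Uhlmann's theorem,
we can choose $V$ so that $\lambda_0=f(\kappa_+,\kappa_-)=1-g^2/2$. Then
$\|u_0-v_0\|=g$. With $\delta u:=u_1-u_0$ and $\delta v:=v_1-v_0$,
\begin{multline}
\lambda_1-\lambda_0=\langle u_0|\delta u\rangle+\langle\delta v|v_0\rangle
+\langle\delta v|\delta u\rangle\\
+\langle v_0-u_0|\delta u\rangle+\langle\delta v|u_0-v_0\rangle .
\label{eq:expand}
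\end{multline}
The first two terms sum to $\ii h-(\|\delta u\|^2+\|\delta v\|^2)/2$, and
$\|\delta u\|,\|\delta v\|\le\beta$. Using \eqref{eq:h}, we obtain
\begin{equation}
|\lambda_1-\lambda_0-\ii h|\le2\beta^2+2g\beta\le0.021h . \label{eq:phase}
\end{equation}
As $\lambda_0$ is real and lies in $[0.9998,1]$, it follows that
\begin{equation}
\left|1-\frac{|\lambda_1|^2}{\lambda_0^2}\right|
\le\frac{0.042h+(1.021h)^2}{\lambda_0^2}\le0.05h . \label{eq:modulus}
\end{equation}

\emph{Removing the dephasing.} For the actual unitary $W$, let
$u:=VW\ket{\phi_+}\ket0$ and $v:=W\ket{\phi_-}\ket0$. Under hypothesis $i$ we
have $\langle v|u\rangle=\lambda_i$. We move $u$ toward $v$ by a tuned version
of Grover's fixed-point step \cite{Gro05}. Choose $|\omega|=1$ with
$|\omega-1|=1/\lambda_0$, and set
\[
u':=\frac{S_u(\omega)S_v(\omega)u}{(\omega-1)\lambda_0}.
\]
The denominator is a known phase. From $(\omega-1)^2=-\omega/\lambda_0^2$ we get
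\[
S_u(\omega)S_v(\omega)u
=\omega\left(1-\frac{|\lambda_i|^2}{\lambda_0^2}\right)u+(\omega-1)\lambda_iv .
\]
Therefore
\[
z_i:=\langle v|u'\rangle=\frac{\lambda_i}{\lambda_0}
\left[1+\frac{\omega}{\omega-1}
\left(1-\frac{|\lambda_i|^2}{\lambda_0^2}\right)\right].
\]
We have $z_0=1$ and $|z_1|\le1$. By \eqref{eq:phase} and \eqref{eq:modulus},
$|z_1-1|\ge0.979h-0.05h\ge h/2$. For $N:=\lceil8/h\rceil\le9/h$, it follows that
\[
\Big|\frac1N\sum_{j=0}^{N-1}z_1^j\Big|\le\frac{2}{N|1-z_1|}\le\frac12 .
\]
So some $j<N$ has $\operatorname{Re}z_1^j\le1/2$. This $j$ can be chosen without
knowing $W$.

\emph{The test.} Prepare
$(\ket0v^{\otimes j}+\ket1u^{\otimes j})/\sqrt2$ with $j$ forward calls.
Controlled on the first qubit being $1$, transform each $u$ into $u'$. Accept if
that qubit is then found in the state $\ket+$. The acceptance probability is
$(1+\operatorname{Re}z_i^j)/2$, which equals $1$ for $i=0$ and is at most $3/4$
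for $i=1$.

Given spare copies of $u$ and $v$, a controlled rotation about either vector is
implemented by one rotation about $u\otimes v$, with the same off-weight. Thus
$T=2j=O(1/\Gamma)$. Each pair of rotations contributes off-weight at most
\[
(1-|\lambda_i|^2)\left(1+|\lambda_i|^2/\lambda_0^2\right)\le3(g^2+h),
\]
by \eqref{eq:modulus} and $1-\lambda_0^2\le g^2$. Finally, \eqref{eq:key} gives
$g^2\le2kh$, so that the total off-weight is at most $27(2k+1)=O(k)$. This
proves \eqref{eq:goal}.

\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:lower}

We construct extensions for which a useful input to $G$, other than $\ket0$, can
essentially be obtained only from an inverse call. The proof records random
phases as in \cite{Zha19,TW25}, and a related hiding of the inputs orthogonal to
$\ket0$ appears for $m=0$ in \cite{WCC26}. The following lemma supplies the
dependence on $m$.

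Let $Y$ be a register with basis $\ket1,\ldots,\ket N$ and uniform superposition
$\ket s$. Let $D_\vartheta:=\sum_ye^{\ii\vartheta_y}\proj y$, with independent
uniform angles $\vartheta_y$. Purify the angles and take their Fourier
transform. They become a \emph{record} $r\in\mathbb Z^N$, initially zero, and
$D_\vartheta$ becomes the shift $D\ket y\ket r=\ket y\ket{r+e_y}$.

\begin{lemma}\label{lem:count}
Suppose that a unitary circuit touches the record only through at most $n$ gates
$\Pi\otimes D+(I-\Pi)\otimes I$ and at most $m$ gates
$\Pi\otimes D^\dag+(I-\Pi)\otimes I$. Here $\Pi$ is a projector on the other
registers and may vary from gate to gate. Let $\Phi_t$ be the state just after
the $t$th gate of the first kind, and let
$d_t:=\|(\Pi\otimes\proj s_Y)\Phi_t\|$. Then
\[
\Big(\sum_td_t^2\Big)^{1/2}\le\sqrt m+n/\sqrt N .
\]
\end{lemma}

\begin{pf}
Consider the observable $\nu(r):=\sum_y\max\{0,-r_y\}$. Let $\Lambda$ project
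onto the vectors $\ket y\ket r$ with $r_y\le0$. Since
$\nu(r-e_y)-\nu(r)$ is the indicator of $r_y\le0$, the $t$th gate of the first
kind lowers the expectation of $\nu$ by exactly $\|\Pi\Lambda\Phi_t\|^2$. A gate
of the second kind raises it by at most one. As $\nu$ is nonnegative and starts
at zero, $\sum_t\|\Pi\Lambda\Phi_t\|^2\le m$.

Every record that occurs has at most $n$ positive entries. On such records,
$\proj s(I-\Lambda)$ has norm at most $\sqrt{n/N}$. Hence
$d_t\le\|\Pi\Lambda\Phi_t\|+\sqrt{n/N}$, and Minkowski's inequality finishes the
proof.
\end{pf}

Fix any isometric extensions $U^0,U^1$ with environment $E_0$, and let $a$ and
$b$ be as in \eqref{eq:ab}. After enlarging $E_0$, there is a unitary
$W^\circ_{AG_0\to BE_0}$ such that the range of $U^\circ:=W^\circ\ket0_{G_0}$ is
orthogonal to the ranges of $U^0$ and $U^1$. The operators $X_i:=U^\circ-U^i$
satisfy $X_i^\dag X_i=2I$. Therefore
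\begin{equation}
W^i:=(I-X_iX_i^\dag)W^\circ \label{eq:Wi}
\end{equation}
is unitary, $W^i\ket0_{G_0}=U^i$, and $\|W^0-W^1\|\le2\sqrt2a\le3a$.

Let $G:=G_0Y$, $E:=E_0Y$, and $\ket0_G:=\ket0_{G_0}\ket s$. Define
\begin{align}
\widetilde W^i&:=W^i\otimes\proj s+W^\circ\otimes(I-\proj s),\label{eq:Wt}\\
\widehat D_\vartheta&:=\proj0_{G_0}\otimes I+(I-\proj0_{G_0})\otimes
D_\vartheta .\label{eq:Dh}
\end{align}
For all $\vartheta$ and $\vartheta'$, the unitary
$D_{\vartheta'}\widetilde W^i\widehat D_\vartheta$ extends $\cN^i$.

Run a successful $(n,m)$ tester on these extensions, with independent uniform
$\vartheta$ and $\vartheta'$. Purify the tester and both sets of angles. The
overlap between the states under the two hypotheses starts at $1$. Its final
modulus is at most $\sqrt{8/9}\le17/18$, because the final trace distance is at
least $1/3$. Only the gates $\widetilde W^i$ and $\widetilde W^{i\dag}$ change
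the overlap, and they do so only on the part of the state where the control is
on and $Y$ is in $\ket s$. Put $\bar m:=\min\{n,m\}$. Below, $o(1)$ refers to
$N\to\infty$ with $n$ and $m$ fixed, uniformly over testers.

In a forward call, just after $\widehat D_\vartheta$, write this part as
$x^i+w^i$. Here $G_0$ is in $\ket0$ in $x^i$ and is orthogonal to $\ket0$ in
$w^i$. With $\Delta:=I-W^{0\dag}W^1$, the overlap changes by at most
\begin{multline*}
|\langle x^0|\Delta|x^1\rangle|+|\langle x^0|\Delta|w^1\rangle|
+|\langle w^0|\Delta|x^1+w^1\rangle|\\
\le b+3a(\|w^0\|+\|w^1\|).
\end{multline*}
Apply Lemma~\ref{lem:count} to the record of $\vartheta$. By the Cauchy--Schwarz
inequality and $\|w^i\|\le1$, the sum of $\|w^i\|$ over forward calls is at most
$\sqrt{n\bar m}+o(1)$.

In an inverse call, let $d^i$ be the norm of the same part just after
$D_{\vartheta'}^\dag$. The overlap changes by at most $3ad^0d^1$. Apply
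Lemma~\ref{lem:count} to the negated record of $\vartheta'$, which exchanges the
roles of $n$ and $m$. The sum of $(d^i)^2$ over inverse calls is then at most
$\bar m+o(1)$.

Adding the changes and letting $N\to\infty$ gives
\begin{equation}
\tfrac1{18}\le nb+6a\sqrt{n\bar m}+3a\bar m\le nb+9a\sqrt{n\bar m}.
\label{eq:converse}
\end{equation}
Since $b\le a$, this implies $na\ge1/180$. For $x:=n(b+(m+1)a^2)$, it also
implies $x+9\sqrt x\ge1/18$, and hence $x\ge10^{-5}$. Optimizing the extensions
in each inequality yields
\[
n\ge\frac1{180\beta}\qquad\text{and}\qquad n\ge\frac{10^{-5}}{\mu_{m+1}} .
\]

\section{Proofs of Theorem~\ref{thm:equiv} and Corollary~\ref{cor:all}}

For part (b), prepare the copies with forward calls and apply
Theorem~\ref{thm:exchange} with $T=Q=r$. The cost is $O(\varepsilon^{-4}n)$
because $m<n$. For part (a), we need a variant of
Appendix~\ref{app:exchange}, which is a form of the familiar rebalancing of
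adversary solutions \cite{BY23}.

\begin{lemma}\label{lem:balance}
A circuit with $T$ reflections about $\psi$ and off-weight at most $Q$ can be
simulated to trace distance $\varepsilon$ with $O(\varepsilon^{-2}\sqrt{TQ})$
controlled reflections about $\psi$.
\end{lemma}

\begin{pf}
Use $k$ blocks of $D$ rounds as in Appendix~\ref{app:exchange}, but without
forward slots. Set $\alpha:=(T/Q)^{1/4}$, and let buffer slot $(j,t)$ hold
$\alpha q_t-p_t/\alpha$. In round $j$, act on history slot $t$ and buffer slot
$(j,t)$ with the $2\times2$ reflection that fixes $(1,\alpha)$ and negates
$(1,-1/\alpha)$. The two slots then hold $q_t-p_t$ and $\alpha q_t+p_t/\alpha$.
Complete the round with step 4. Between blocks, one controlled reflection about
$\psi$ resets all buffer slots.

In place of \eqref{eq:catalyst}, we get $\|c\|^2\le T/(kD)+2\sqrt{TQ}/k$. Take
$k:=\lceil16\sqrt{TQ}/\varepsilon^2\rceil$ and $D$ large. Then
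$2\|c\|\le\varepsilon$, and the simulation uses $k-1$ reflections.
\end{pf}

Suppose that we have copies of a purification $\psi_{BE_1}$ and can reflect
about it. Let $E_0:=E_1\oplus\mathbb C\ket*$ and $\ket\bot:=\ket0_B\ket*$. Take
$G_0:=BE_0$, with $\ket0_{G_0}:=\ket\bot$. Let $W_\varphi$ act as
\[
e^{\ii\varphi}\ket\psi\bra\bot+e^{-\ii\varphi}\ket\bot\bra\psi
\]
on the span of $\psi$ and $\bot$, and as the identity on its complement. This
unitary is its own inverse. Define $\widetilde W_\varphi$ as in \eqref{eq:Wt},
with $W^\circ=I$. Then $\widetilde W_\varphi\widehat D_\vartheta$ prepares the
purification $e^{\ii\varphi}\ket\psi\ket s$. The given tester therefore succeeds
with probability at least $p$ when $\varphi$ and $\vartheta$ are uniformly
random.

We simulate this experiment exactly, using a stock of copies in the manner of
\cite{TWZ25}. Keep the record of $\vartheta$ in memory, where it takes finitely
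many values. The Fourier transform of $\varphi$ is a counter $c$, initially
zero, and $W_\varphi$ exchanges $\ket\bot\ket c$ with $\ket\psi\ket{c+1}$. With
$L:=n+m$, keep $2L$ cells, of which the first $L-c$ hold $\psi$ and the rest
hold $\bot$. On the part where the call's control is on and $Y$ is in $\ket s$,
do the following.
\begin{enumerate}
\item Flag whether the register $BE_0$ lies in the span of $\psi$ and $\bot$.
This takes a known test for $\bot$ and a Hadamard test with one reflection about
$\psi$, controlled on $E_0$ being orthogonal to $\ket*$.
\item If the flag is set, perform three operations. Decrease $c$ by one if the
register is not in $\bot$. Swap the register with cell $L-c$. Increase $c$ by
one if the register is now not in $\bot$.
\item Uncompute the flag.
\end{enumerate}
Step 2 performs the required exchange and preserves the form of the cells.

This simulation uses $L$ copies, one spare copy for the controls, and at most
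$2L\le4n$ reflections. Only the component orthogonal to both $\psi$ and $\bot$
contributes to the off-weight, and step 2 leaves that component unchanged. In
the $t$th forward call, its norm is at most the number $d_t$ of
Lemma~\ref{lem:count}. In an inverse call, its norm is at most one. For large
$N$, the off-weight is thus at most $2(m+1)+2m\le4(m+1)$.
Lemma~\ref{lem:balance}, with one more spare copy, reduces the number of
reflections to $O(\varepsilon^{-2}\sqrt{n(m+1)})$. This proves part (a).

For the first statement of Corollary~\ref{cor:all}, regard the tester as a
$(T+1,T)$ tester, apply part (a), and then apply Theorem~\ref{thm:exchange}. For
the second, combine part (a) with the result of \cite{JLS18} that $r$
reflections about an unknown pure state can be simulated to trace distance
$\varepsilon$ with $O(r^2/\varepsilon^2)$ copies of it.

\section{Proof of Proposition~\ref{prop:coh}}

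Purify the prover, and let $\Psi(W)$ be its final state when it calls $W$. The
winning probability is
\begin{equation}
\tfrac14\left\|\bra0_F\Psi(W^0)+\bra1_F\Psi(W^1)\right\|^2 . \label{eq:win}
\end{equation}

Theorem~\ref{thm:main} with $m=\lceil1/\beta\rceil$, followed by majority
voting, gives a tester with error $10^{-3}$ and $O(1/\beta)$ calls. Run it
unitarily, copy its answer to $F$, and run it backward \cite{Ben73}. The overlap
of $\bra i_F\Psi(W^i)$ with the initial state of the tester equals its success
probability. So \eqref{eq:win} is at least $0.999^2>0.99$, which proves
sufficiency.

For necessity, suppose that \eqref{eq:win} is always at least $0.99$. Then the
two vectors in it have norm at least $0.98$. By the parallelogram law, they are
also at distance at most $0.2$. The first fact shows that measuring $F$
distinguishes the channels, and so $n=\Omega(1/\beta)$ by
Theorem~\ref{thm:main}.

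Now take $W^0$ and $W^1$ from \eqref{eq:Wi} with $a=\beta$, and let
\[
\overline\Psi(W):=\frac1{2\pi}\int_0^{2\pi}\Psi(e^{\ii\varphi}W)\,d\varphi .
\]
Multiplying one extension by a phase gives another extension. Averaging over
this phase, with the other extension fixed, shows that
$\|\bra i_F\overline\Psi(W^i)\|\ge0.78$ for both $i$. Since
$\|\overline\Psi\|\le1$, we have $\|\bra0_F\overline\Psi(W^1)\|\le0.63$. Hence
\begin{equation}
\|\overline\Psi(W^0)-\overline\Psi(W^1)\|\ge0.15 . \label{eq:far}
\end{equation}

Write $W^1=e^{\ii K}W^0$, with $K$ Hermitian and
$\|K\|\le\frac\pi2\|W^0-W^1\|\le5\beta$. Expand each controlled call into its
two branches. The phase average keeps only terms with equally many factors $W$
and $W^\dag$, and these have at most $2m$ such factors in total. Thus
$t\mapsto\overline\Psi(e^{\ii tK}W^0)$ is a finite sum of exponentials with real
frequencies of modulus at most $10m\beta$. Its norm is at most one for all real
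$t$. Bernstein's inequality \cite{Boa54} states that a scalar sum of
exponentials, bounded by one and with frequencies in $[-\sigma,\sigma]$, has
derivative bounded by $\sigma$. Applying it to inner products with unit vectors
bounds the left-hand side of \eqref{eq:far} by $10m\beta$. Therefore
$m\ge0.015/\beta$.

\section{Proof of the Semi-definite Program and the Special Cases}

After enlarging the environment if necessary, every pair of isometric extensions
has the form $U^i=\sum_jN^i_j\otimes\ket{e^i_j}$, with two orthonormal families
$\{\ket{e^i_j}\}_j$. The matrix $C_{j\ell}=\langle e^0_j|e^1_\ell\rangle$ ranges
over exactly the contractions, as in \cite{KSW08,YF17}. We have
$U^{0\dag}U^1=M_C$ and $(U^0-U^1)^\dag(U^0-U^1)=2I-M_C-M_C^\dag$. This proves
\eqref{eq:sdp} and shows that the minimum in \eqref{eq:mu} is attained.

For unitary channels, $M_C=cV$ for a fixed unitary $V$ and a scalar $|c|\le1$.
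Then $1-|c|\le b$. Replacing $c$ by a nearest point of the unit circle gives
extensions at distance at most $2b$. Hence $\mu_k\ge\beta/2$ and
$n^\star(m)\asymp1/\beta$.

For states, $M_C$ is a scalar, and $b=a^2/2$ when it is nonnegative. Thus
$\mu_k=(k+\frac12)\beta^2$, which gives \eqref{eq:states}.

For the dephasing example, take
$U^0=\sqrt{1-p}\,I\otimes\ket0+\sqrt p\,Z\otimes\ket1$. The choice
$U^1=U^0e^{-\ii\theta Z}$ gives $\beta\le\theta$. Another choice is
$U^1=e^{\ii J}U^0$, where
\[
J:=\frac{\theta}{2\sqrt{p(1-p)}}X_E-\theta Z_B
\]
and $X$ is the Pauli flip. Here $U^{0\dag}JU^0=0$ and $\|J\|\le2\theta/\sqrt p$.
So $a\le\|J\|$ and $b\le\|J\|^2/2$, and therefore $\mu_k=O(k\theta^2/p)$.

Conversely, take any extensions, and use \eqref{eq:uv} with $\phi_+=\ket0$,
$\phi_-=\ket1$, and $V=X_B$. Then $\lambda_0=1-2p$,
$\lambda_1=e^{-2\ii\theta}\lambda_0$, and $\|u_0-v_0\|=2\sqrt p$. The identity
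\eqref{eq:expand} gives
\[
\theta/2\le|\lambda_1-\lambda_0|\le2b+a^2+4\sqrt p\,a\le4(b+\sqrt p\,a).
\]
It follows that $\beta\ge\theta/12$, and that either $b\ge\theta/16$ or
$a\ge\theta/(16\sqrt p)$. Thus $\mu_k=\Omega(\min\{\theta,k\theta^2/p\})$.
Substituting these bounds into Theorem~\ref{thm:main} proves \eqref{eq:deph}.

\end{document}
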